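\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{introtheorem}{Theorem}

\newcommand{\contract}{\boldsymbol{\alpha}}
\newcommand{\nash}{\mathsf{NE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\subsetsum}{\textnormal{\textsc{Subset Sum}}}

\title{A Short Proof of Two-Agent Inapproximability\\ for Supermodular Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contracts for two agents who choose sets of hidden actions with additive costs, when the principal's reward is monotone and supermodular. Ezra, Feldman, Molina, and Schlesinger proved that, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm approximates the principal's optimal utility in this setting within any finite factor. Their reduction combines a recursive encoding of subsets, gadgets that simulate directed edges, and an amplification stage.

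We give a short, self-contained proof that needs none of these. A \subsetsum{} instance with $k$ items becomes one weighted bipartite graph on $2k+3$ actions, and soundness follows by applying a single inequality three times. The proof shows that the theorem holds already for quadratic rewards. It also raises the lower bound on the worst-case number of critical contracts in this setting from $2^{\Omega(\sqrt m)}$ to $2^{\Omega(m)}$, where $m$ is the number of actions.
\end{abstract}

\section{Introduction}

Contract theory asks how a principal (she) should pay an agent (he) whose effort she cannot see~\cite{Hol79}. In the \emph{combinatorial-action} model~\cite{DEFK21}, effort is a set of costly actions, a reward function $f$ turns this set into a probability of success, and a contract promises the agent a share of the reward. The \emph{multi-agent} version~\cite{DEFK25} divides the actions among several agents, each with his own share. The \emph{Optimal Contract Problem} is to find shares, and an equilibrium of the resulting game, that are best for the principal.

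Complementary actions are modeled by supermodular rewards. With one agent, the problem is then solvable in polynomial time~\cite{DDPP24,DFG24}. With an unbounded number of agents, it is NP-hard to approximate within any finite factor~\cite{DDPP24}. Ezra, Feldman, Molina, and Schlesinger~\cite{EFMS26} recently showed that two agents suffice for this hardness. They trace it to the number of \emph{critical contracts}, the cheapest contracts that sustain given action profiles.

Their proof is a delicate reduction from \subsetsum. Subsets are encoded by a Cantor-like family of intervals of contracts. This requires earlier items to influence later ones but not conversely, which a shared reward can achieve only approximately, through gadgets. The resulting errors are tracked through a verification stage and an amplification stage, and a final gating action makes the gap infinite. The full argument takes fourteen lemmas. This leads to the following question.

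\begin{center}
\emph{Is there a direct reason why two agents with complementary actions make contract design hard?}
\end{center}

We show that the hardness is visible in a rank-one matrix with its diagonal removed.

\subsection{Our Results}

\paragraph{Supermodular Rewards (Hardness of Approximation).}
We give a new proof of Theorem~1 of~\cite{EFMS26} (Theorem~3.5 in the body of that paper). Its only external ingredient is the NP-hardness of \subsetsum. We do not address the results of~\cite{EFMS26} on other reward classes.

\begin{introtheorem}[Two-agent inapproximability; Theorem~\ref{thm:main}]
Unless $\mathrm P=\mathrm{NP}$, the Optimal Contract Problem with two agents and a normalized, monotone, supermodular reward has no deterministic polynomial-time approximation within any finite factor. This holds even if the reward is the induced edge weight of a nonnegatively weighted bipartite graph whose sides are the agents' action sets.
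\end{introtheorem}

The last sentence is a small strengthening. For such quadratic rewards, the reduction of~\cite{EFMS26} establishes a large but finite gap, and the gating action makes the reward cubic. Both reductions use exponentially large numbers, written in binary. Table~\ref{tab:compare} compares them.

\paragraph{Supermodular Rewards (Many Critical Contracts).}
The same instances improve the $2^{\Omega(\sqrt m)}$ bound of~\cite[Proposition~3.6]{EFMS26}, where $m$ is the number of actions.

\begin{introtheorem}[Exponentially many critical contracts; Proposition~\ref{prop:critical}]
For every odd $m\ge7$, some two-agent instance with $m$ actions and a normalized, monotone, quadratic supermodular reward has at least $2^{(m-3)/2}$ critical contracts in $[0,1]^2$.
\end{introtheorem}

No instance has more than $2^m$ critical contracts, so the exponent is optimal up to a constant factor. Exponential bounds of a similar kind are known for monotone two-parameter minimum cuts~\cite{ALM22}. Klimm, Lippke, and Warode~\cite{KLW26} connect those cuts to single-agent contracts with continuous effort. We use neither construction.

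\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Reduction & Actions $m$ & Degree of final reward & Critical contracts exhibited\\
\midrule
Ezra et al.~\cite{EFMS26} & $\Theta(k^2)$ & $3$ & $2^{\Omega(\sqrt m)}$\\
This paper & $2k+3$ & $2$ & $2^{(m-3)/2}$\\
\bottomrule
\end{tabular}
\caption{The two reductions, applied to a \subsetsum{} instance with $k$ items.}
\label{tab:compare}
\end{table}

\subsection{Our Techniques}

Several ideas come from~\cite{EFMS26}: reducing from \subsetsum{} to a bipartite graph, giving each item an inclusion action and an exclusion action with different owners, encoding all subsets at essentially the same total payment, using anchors to keep both shares near $1/2$, and testing the sum with two oppositely perturbed actions. What is new is how the subsets are encoded and where the test is placed.

\paragraph{Encoding Subsets (Product Weights).}
Give both actions of item $j$ a size $a_j$ and a cost proportional to it. Join opposite actions of different items $j,\ell$ by an edge of weight $a_ja_\ell$. Suppose the agents split the items, taking total sizes $x$ and $y$. Per unit of size, every selected action of the first agent then has marginal reward exactly $y$, and every selected action of the second has exactly $x$. The sum $x+y$ is the same for all splits. If instead both agents take item $j$, the sum $x+y$ grows by $a_j$, but the missing edge costs \emph{each} of its two actions $a_j$. When the sizes grow geometrically, the largest shared item therefore falls short. Products of geometrically growing numbers also drive Matsui's hardness proof for linear multiplicative programming~\cite{Mat96}, and geometric costs underlie the single-agent equal-revenue instances of~\cite{DFGR24}.

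\paragraph{Testing the Sum (A Split Anchor).}
Each agent also has a very large anchor. We cut the first agent's anchor in two, and perturb the edges of the two halves by the \subsetsum{} weights with opposite signs. The second agent sees only the sum of the halves, so the perturbation cancels exactly. The first agent must find each half worthwhile, which the principal can afford only if the encoded sum is correct. Since she cannot profit without all the anchors, a failed test already leaves her no positive utility, and there is nothing to amplify.

\section{Model and Preliminaries}\label{sec:model}

We use the model of~\cite{DEFK25} with two agents. Agent $i\in\{1,2\}$ owns a finite set $T_i$ of actions, and we write $T=T_1\uplus T_2$ and $m=|T|$. A profile is a set $S\subseteq T$, with $S_i=S\cap T_i$ and $S_{-i}=S\setminus T_i$. Action $z$ has cost $c_z\ge0$, and $c(X)=\sum_{z\in X}c_z$. The reward $f:2^T\to[0,1]$ is monotone and normalized, meaning $f(\emptyset)=0$.

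\paragraph{Utilities and Equilibria.}
A contract is a pair $\contract=(\alpha_1,\alpha_2)\in[0,1]^2$. The utilities of the principal and of agent $i$ are
\[
u_P(\contract,S)=(1-\alpha_1-\alpha_2)f(S),
\qquad
u_i(\contract,S)=\alpha_if(S)-c(S_i).
\]
We write $S\in\nash(\contract)$, and call $S$ an equilibrium, if each $S_i$ maximizes $u_i(\contract,X\cup S_{-i})$ over $X\subseteq T_i$.

\paragraph{The Optimization Problem.}
Let $\OPT$ be the maximum of $u_P(\contract,S)$ over pairs with $S\in\nash(\contract)$. The zero contract and the empty profile show that $\OPT\ge0$. A $\gamma$-approximation is such a pair with utility at least $\OPT/\gamma$. The finite factor $\gamma\ge1$ may depend on the instance.

\paragraph{Critical Contracts.}
The contracts with $S\in\nash(\contract)$ form a closed box, since each agent's conditions are linear inequalities in his own share. If this box is nonempty, its least point is the \emph{critical contract} of $S$~\cite{EFMS26}.

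\paragraph{Reward Functions and Oracle Access.}
A reward is \emph{supermodular} if, for each action $z$, the marginal $f(S\cup\{z\})-f(S)$ is nondecreasing in $S\subseteq T\setminus\{z\}$. It is \emph{bipartite quadratic} if
\begin{equation}\label{eq:reward}
f(S)=\sum_{p\in S_1}\sum_{q\in S_2}e(p,q)
\end{equation}
for edge weights $e(p,q)\ge0$. Such a reward is normalized, monotone, and supermodular, because the marginal of $z$ is the total weight of its edges to $S$. Given the edge weights, a value oracle for $f$ can be simulated in polynomial time.

\section{Inapproximability for Two Agents}\label{sec:hardness}

\begin{theorem}\label{thm:main}
For two agents and a bipartite quadratic reward, with rational edge weights and costs given in binary, it is NP-hard to decide whether $\OPT>0$. Hence, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm achieves a finite approximation factor on two-agent instances with normalized, monotone, supermodular rewards.
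\end{theorem}

An instance of \subsetsum{} consists of positive integers $w_1,\dots,w_k$ and $t$, written in binary. It is NP-complete to decide whether some $H\subseteq[k]$ has total weight $w(H)=t$~\cite[Problem~SP13]{GJ79}. Let $W=w([k])$. We may assume $k\ge2$ and $t\le W$, since the other instances are trivial.

\subsection{Our Reduction}\label{sec:reduction}

Define
\[
a_j=4^jW\quad(j\in[k]),\qquad s=\sum_{j\in[k]}a_j,\qquad M=s^2,\qquad N=4M+s,\qquad \kappa=\frac{N-1}{4},
\]
and put $a_0=2M$ and $w_0=-t$. Since $k\ge2$, we have $s\ge10$ and thus $M\ge10s$.

\paragraph{Actions and costs.}
The action sets are
\[
T_1=\{p_+,p_-,p_1,\dots,p_k\},\qquad T_2=\{q_0,q_1,\dots,q_k\}.
\]
We call $p_+,p_-,q_0$ the \emph{anchors}. Each action $z$ has a \emph{size} $a(z)$ and costs $c_z=\kappa\,a(z)$, where
\[
a(p_+)=a(p_-)=M,\qquad a(q_0)=a_0,\qquad a(p_j)=a(q_j)=a_j\quad(j\in[k]).
\]

\paragraph{Reward.}
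The reward is given by~\eqref{eq:reward}, where for $\ell\in[k]$ and $j\in\{0,\dots,k\}$,
\[
e(p_\ell,q_j)=
\begin{cases}
a_\ell a_j&\text{if }\ell\ne j,\\
0&\text{if }\ell=j,
\end{cases}
\qquad\qquad
e(p_\pm,q_j)=M(a_j\pm w_j).
\]
We have $|w_j|\le W\le a_j/4$ for every $j\in\{0,\dots,k\}$. Therefore
\begin{equation}\label{eq:edge}
0\le e(p,q)\le\tfrac54\,a(p)\,a(q)\qquad\text{for all }p\in T_1,\ q\in T_2.
\end{equation}
All numbers have $O(k+\log W)$ bits, so the construction takes polynomial time. Dividing the edge weights and costs by $f(T)$ puts the reward in $[0,1]$ and divides all utilities by the same positive constant. We may therefore work with the unscaled numbers.

\paragraph{Rates and equilibria.}
Fix a profile $S$. The \emph{rate} $r(z)$ of an action $z\in T$ is the total weight of its edges to $S$, divided by $a(z)$. If agent $i$ plays $X\subseteq T_i$ against $S_{-i}$, his utility is $\sum_{z\in X}a(z)\bigl(\alpha_ir(z)-\kappa\bigr)$. Hence $S\in\nash(\contract)$ if and only if, for both agents $i$,
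\begin{equation}\label{eq:nash}
\alpha_ir(z)\ge\kappa\ \text{ for all }z\in S_i,
\qquad
\alpha_ir(z)\le\kappa\ \text{ for all }z\in T_i\setminus S_i.
\end{equation}
Let $x$ and $y$ be the total sizes of $S_1$ and $S_2$, and let $d=\sum_{j\ge0:\,q_j\in S}w_j$. If $S$ contains all three anchors, then for $j\in[k]$,
\begin{equation}\label{eq:rates}
\begin{aligned}
r(p_\pm)&=y\pm d, &\qquad r(p_j)&=y-a_j\ind[q_j\in S],\\
r(q_0)&=x, & r(q_j)&=x-a_j\ind[p_j\in S].
\end{aligned}
\end{equation}
The first row is read off the edge weights. The second also uses $e(p_+,q)+e(p_-,q)=2M\,a(q)$, which holds for every $q\in T_2$.

\subsection{Completeness}

We encode a subset $H\subseteq[k]$ by the profile
\[
S^H=\{p_+,p_-,q_0\}\cup\{p_j:j\in[k]\setminus H\}\cup\{q_j:j\in H\}.
\]
It satisfies $x+y=N$, $|x-y|\le s$, and $d=w(H)-t$.

\begin{lemma}[Completeness]\label{lem:complete}
If $w(H)=t$ for some $H\subseteq[k]$, then $\OPT>0$.
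\end{lemma}

\begin{proof}
In $S^H$ we have $d=0$. By~\eqref{eq:rates}, agent~1's selected actions have rate $y$, and his other actions have smaller rates. The same holds for agent~2 with $x$ in place of $y$. By~\eqref{eq:nash}, $S^H$ is an equilibrium at $\contract=(\kappa/y,\kappa/x)$. Since $(x-y)^2\le s^2<N$,
\[
\alpha_1+\alpha_2=\frac{4\kappa(x+y)}{4xy}=\frac{N^2-N}{N^2-(x-y)^2}<1.
\]
The principal thus keeps a positive share of the reward $f(S^H)=xy>0$.
\end{proof}

\subsection{Soundness}

\begin{lemma}[Soundness]\label{lem:sound}
If $S\in\nash(\contract)$ and $u_P(\contract,S)>0$, then $H=\{j\in[k]:q_j\in S\}$ satisfies $w(H)=t$.
\end{lemma}

\begin{proof}
We have $\alpha_1+\alpha_2<1$ and $f(S)>0$. Thus $S_1$ and $S_2$ are nonempty, and both shares are positive by~\eqref{eq:nash}. For all $p\in S_1$ and $q\in S_2$, the same condition gives
\begin{equation}\label{eq:key}
r(p)+r(q)\ \ge\ \frac{\kappa}{\alpha_1}+\frac{\kappa}{\alpha_2}\ \ge\ \frac{4\kappa}{\alpha_1+\alpha_2}\ >\ N-1.
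\end{equation}
We apply this inequality three times.

\medskip\noindent\textbf{1. All anchors are selected.}
Otherwise $x+y\le3M+2s$. By~\eqref{eq:edge} and $M\ge10s$, any $p\in S_1$ and $q\in S_2$ would satisfy
\[
r(p)+r(q)\le\tfrac54(y+x)\le\tfrac54(3M+2s)\le4M\le N-1,
\]
contradicting~\eqref{eq:key}. Hence~\eqref{eq:rates} applies, and $d=w(H)-t$.

\medskip\noindent\textbf{2. No item is selected by both agents.}
Otherwise let $j\in[k]$ be the largest index with $p_j,q_j\in S$. Items larger than $j$ contribute to $x+y$ at most once, so $x+y\le N+a_1+\dots+a_j<N+2a_j$. These are integers, so
\[
r(p_j)+r(q_j)=x+y-2a_j\le N-1,
\]
contradicting~\eqref{eq:key}. Hence $x+y\le N$.

\medskip\noindent\textbf{3. The sum is exact.}
One of $p_+,p_-$ has rate $y-|d|$. Pairing it with $q_0$ in~\eqref{eq:key} gives
\[
N-1<x+y-|d|\le N-|d|.
\]
Since $d$ is an integer, $d=0$.
\end{proof}

We can now prove the theorem.

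\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, $\OPT>0$ if the \subsetsum{} instance has a solution, and $\OPT=0$ otherwise. This proves the first claim. For any finite $\gamma$, a $\gamma$-approximation has positive utility exactly when $\OPT>0$. Computing one and evaluating its utility would therefore decide \subsetsum.
\end{proof}

\paragraph{Algorithms that return only a contract.}
The conclusion is the same if the algorithm outputs just $\contract$ and is credited with its best equilibrium. Start from $S=T$, and repeatedly delete any action $z\in S_i$ with $\alpha_ir(z)<\kappa$. Rates can only fall as $S$ shrinks, so the final profile satisfies~\eqref{eq:nash}. As long as $S$ contains an equilibrium $S'$, the rates in $S$ are at least those in $S'$, so no action of $S'$ is deleted. The final profile thus contains every equilibrium, and it gives the principal positive utility if any of them does.

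\section{Many Critical Contracts}\label{sec:critical}

We finish by showing that every subset has its own critical contract, whether or not its weight is $t$.

\begin{proposition}\label{prop:critical}
For every $k\ge2$, each instance constructed in Section~\ref{sec:reduction} has $m=2k+3$ actions and at least $2^k$ critical contracts in $[0,1]^2$.
\end{proposition}

\begin{proof}
Fix $H\subseteq[k]$ and consider $S^H$. By~\eqref{eq:rates}, the lowest rate of a selected action is $y-|d|$ for agent~1 and $x$ for agent~2. Since $|d|\le W<a_j$ for all $j\in[k]$, each agent's unselected actions have still lower rates. By~\eqref{eq:nash}, the least shares that make $S^H$ an equilibrium are
\[
\contract^H=\Bigl(\frac{\kappa}{y-|d|},\ \frac{\kappa}{x}\Bigr).
\]
This point lies in $[0,1]^2$, because both denominators are at least $2M-W\ge M+s/4>\kappa$. Its second coordinate determines $x=2M+W\sum_{j\in[k]\setminus H}4^j$, and hence determines $H$. The $2^k$ critical contracts $\contract^H$ are therefore distinct.
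\end{proof}

\end{document}
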